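# Implicit Bias Is Not a Data-Dependent Regulariser

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the interpolant selected by gradient descent in a neural network is not explained by minimising a regulariser, even one that depends on the training data. Vardi and Shamir (2021) excluded data-independent regularisers for a single ReLU neuron, and left open whether a simple dependence on the data restores the description. We allow any dependence that is continuous, in the sense that examples of vanishing weight have a vanishing effect on the regulariser. This admits all norms, sharpness measures and sample averages. For tanh networks of any depth, trained on squared error from almost any initialisation to a nondegenerate interpolant, such a regulariser must be constant on all interpolants near the trained model. For ReLU networks, under a rank condition on the data, it leaves the predictions undetermined on whole activation regions. Both results persist if the trained model is only required to be a stationary point of the regulariser. The proof separates sensitivity to sample weights from sensitivity to targets, and then converts one into the other.

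## 1 Introduction

This paper asks whether the interpolant $\bar\theta(D)$ that gradient descent finds on a dataset $D$ satisfies

$$\bar\theta(D)\in\arg\min\{R(\theta;D):\theta\text{ fits }D\}\tag{1}$$

for some informative function $R$. For linear regression, the distance from initialisation works. For a single ReLU neuron, Vardi and Shamir (2021) proved that no nontrivial function of $\theta$ alone does. They proposed, as an open direction, to look for an $R$ that is "data-dependent in some simple way". Natural candidates include sharpness (Keskar et al., 2017), the Fisher–Rao norm (Liang et al., 2019) and the size of the input gradients (Wei and Ma, 2019; Dherin et al., 2022).

Some restriction on $R$ is needed, since $\|\theta-\bar\theta(D)\|$ always satisfies (1). We impose only *continuity*: if examples of total weight $\kappa$ are added to $D$, the value of $R$ returns to its original value as $\kappa\to0$. We prove that a continuous $R$ satisfying (1) is indifferent among the predictions near those of the trained model (the *indifference theorem*, Theorem 3.4). For a tanh network with $P$ parameters and $n\le P-3$ examples, this becomes

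$$R(\theta;D)=R(\bar\theta;D)\quad\text{for every interpolant }\theta\text{ near }\bar\theta\tag{2}$$

(Corollary 5.3). The trained model may be far from its initialisation, and the step size need not be small.

Our starting point is an identity of Geertsema and Geertsema (2026). At a nondegenerate stationary point of a regularised least-squares objective, the derivative $\mathcal I$ of the predictions in the sample weights and their derivative $J$ in the targets satisfy

$$\mathcal I=J\operatorname{diag}(r),\tag{3}$$

where $r$ holds the residuals. At interpolation, therefore, a regularised learner stops responding to weights but still responds to targets. We do not apply (3) directly, because the Hessian at an overparameterised interpolant is singular. It supplies the three moves of the proof.

1. **Examples of vanishing weight keep their target response.** They steer the trained model, yet a continuous regulariser cannot see them (Lemma 3.5).
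2. **Gradient descent violates (3).** The relative weights of those examples affect the predictions although every residual is zero (Lemma 3.6).
3. **A reweighting can be traded for a target change.** Shift an input, place its target on the fit, reweight, and shift the input back in the same way. The target has now moved, in a direction of our choice, and no step has increased $R$.

## 2 Related work

**Table 1.** Exact descriptions of implicit bias under squared error.

| Model | Regularisers | Source |
|---|---|---|
| **Panel A. A regulariser exists** | | |
| Diagonal linear networks | explicit function of the predictor | Woodworth et al. (2020) |
| Balanced two-layer linear networks | explicit function of the predictor | Azulay et al. (2021) |
| Commuting parametrisations | Bregman divergence | Li, Wang, Lee and Arora (2022) |
| **Panel B. Regularisers are excluded** | | |
| Matrix factorisation | norms | Razin and Cohen (2020) |
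| One ReLU neuron, started at zero | functions of $\theta$ | Vardi and Shamir (2021) |
| **Deep tanh and ReLU networks** | **continuous functions of $\theta$ and $D$** | Corollary 5.3 |

The closest work is Vardi and Shamir (2021). We take from them the formulation (1), and the observation that two datasets with the same interpolants but different trained models force a tie in $R$. Their datasets differ by rescaling one input, which acts as a reweighting. They spread the ties using rotation and scale invariance, which a random initialisation lacks. Their depth-two result concerns one hidden neuron and assumes a property observed numerically. Dauber et al. (2020) exclude broad classes of regularisers, including distribution-dependent ones, for specially constructed convex losses.

Several of our tools have precedents. Lie brackets of gradient fields appear in Li, Wang, Lee and Arora (2022) and Marcotte et al. (2023). Roberts et al. (2022) show perturbatively that trained finite-width networks depend on the algorithm, while Zhai et al. (2023) show that reweighting loses its effect in the wide limit. Slow motion along a manifold of minimisers is studied by Katzenberger (1991) and Li, Wang and Arora (2022). Our relabelling argument is a revealed-preference cycle in the sense of Houthakker (1950). We know of no earlier result that excludes a general class of data-dependent regularisers for neural networks.

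## 3 Implicit regularisers and the indifference theorem

**Setup.** The model is $f_\theta(x)\in\mathbb R$, with $\theta\in\mathbb R^P$ and $x\in\mathbb R^d$. We write $\nabla$ for derivatives in $\theta$ and $\partial$ for derivatives in $x$. A dataset $D$ has inputs $X=(x_1,\dots,x_n)$, targets $y_i$ and positive weights $w_i$ summing to one. Training minimises

$$\mathcal L(\theta)=\tfrac12\sum_i w_i\,(y_i-f_\theta(x_i))^2$$

from a fixed $\theta_0$, by gradient flow or by gradient descent with a fixed step $\eta$. The model is either real-analytic, or a ReLU network trained by gradient descent with any fixed convention at the kinks.

**Definition 3.1 (Regular run).** The run on $D$ is *regular* if:

- it converges to an interpolant $\bar\theta$ at which the gradients $\nabla f(x_i)$ are linearly independent;
- $f$ is analytic near $(\theta,x_i)$ for each $i$ and each $\theta$ on the trajectory, including $\bar\theta$;
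- for gradient descent, $\eta\|\nabla^2\mathcal L(\bar\theta)\|<2$.

**Definition 3.2 (Implicit regulariser).** A real function $R(\theta;D)$ is an *implicit regulariser* if (1) holds whenever training converges to an interpolant with independent gradients. It is a *stationary* implicit regulariser if, instead, $\nabla R(\bar\theta;D)$ lies in the span of those gradients. In both cases $R$ may depend on $f$, $\theta_0$ and $\eta$.

Fix a regular run on $D$, and let $M$ be the set of interpolants. Fix also a connected open set $\mathcal X$ of inputs such that $f$ is analytic near $\{\bar\theta\}\times\mathcal X$.

A *probe set* is a list $S=(z_j,u_j)_{j\le N}$ of inputs in $\mathcal X$ and targets. It is *fitted* if $u_j=f_{\bar\theta}(z_j)$ for all $j$. Given $v\in(0,\infty)^N$ and $\kappa\ge0$, let $D_\kappa$ be $D$ with the probes added at weights $\kappa v_j$ and all weights renormalised.

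**Definition 3.3 (Continuity).** $R$ is *continuous* if, for every fitted $S_0$, all $(\theta,S)$ near $(\bar\theta,S_0)$ and all $v$,

$$R(\theta';D_\kappa)\to R(\theta;D)\qquad\text{as }(\theta',\kappa)\to(\theta,0).$$

For a stationary regulariser we require the same of $\nabla R$.

Let $\Pi(\theta)$ project onto the orthogonal complement of the training gradients, and set

$$g_x(\theta)=\Pi(\theta)\nabla f_\theta(x),\qquad b_{xz}=(\nabla g_z)g_x-(\nabla g_x)g_z .$$

Both are evaluated at $\bar\theta$ unless an argument is shown. Let $\mathcal G$ be the span of $\{g_x:x\in\mathcal X\}$, and let $m=\dim\mathcal G$. We use two conditions, which Section 5 verifies for networks.

- **(C1)** At some $x\in\mathcal X$, the vector $g_x$ and two of its partial derivatives in $x$ are independent.
- **(C2)** For some $x,z\in\mathcal X$, the vectors $g_x$, $g_z$ and the projection of $b_{xz}$ on $\mathcal G$ are independent.

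Models that are linear in $\theta$ have $b_{xz}=0$, and so fail (C2).

**Theorem 3.4 (Indifference).** Assume (C1) and (C2), and let $R$ be a continuous implicit regulariser of either kind. Let $q_1,\dots,q_m\in\mathcal X$ be test inputs whose $g_{q_i}$ form a basis of $\mathcal G$. For every small enough $h\in\mathbb R^m$ there is a $\theta\in M$ with $\|\theta-\bar\theta\|=O(\|h\|)$ such that

$$f_\theta(q_i)=f_{\bar\theta}(q_i)+h_i\ \text{ for all }i,\qquad R(\theta;D)=R(\bar\theta;D).$$

The proof rests on three lemmas about the *projected flow*

$$\dot\theta=\sum_j v_j\,(u_j-f_\theta(z_j))\,g_{z_j}(\theta),\qquad\theta(0)=\bar\theta,\tag{4}$$

which fits the probes while remaining in $M$.

**Lemma 3.5 (Weightless steering).** Let $S_0$ be a fitted probe set with independent $g_{z_j}$. On all small enough open balls $\mathcal B$ about $S_0$ and $\mathcal V$ about $\mathbf 1$, the following hold.

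(i) The flow (4) converges to a point $\Theta(S,v)$ that fits $D$ and $S$, has independent gradients, and is analytic in $(S,v)$.

(ii) For small $\kappa>0$, training on $D_\kappa$ converges to an interpolant with independent gradients. This interpolant tends to $\Theta(S,v)$ as $\kappa\to0$.

*Proof.* Appendix A. ∎

We next expand (4) for small target changes. Write $g_j=g_{z_j}$, $K_{jk}=\langle g_j,g_k\rangle$ and $V=\operatorname{diag}(v)$. For $a\in\mathbb R^N$, let $S_\epsilon$ have targets $u_j=f_{\bar\theta}(z_j)+\epsilon(Ka)_j$. Let $\sigma$ solve $\dot\sigma=VK(a-\sigma)$ with $\sigma(0)=0$. Lemma A.1 and Cauchy's estimates in $\epsilon$ give, uniformly in $t$ and for some $c>0$,

$$\theta(t)=\bar\theta+\epsilon\sum_j\sigma_j(t)g_j+O(\epsilon^2),\qquad v_j\bigl(u_j-f_{\theta(t)}(z_j)\bigr)=\epsilon\dot\sigma_j(t)+O(\epsilon^2e^{-ct}).\tag{5}$$

Since $\sigma(t)\to a$,

$$\Theta(S_\epsilon,v)=\bar\theta+\epsilon\sum_ja_jg_j+O(\epsilon^2).\tag{6}$$

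The weights are absent at first order, as (3) suggests. They enter at second order. Let $p_j(S,v)\in\mathbb R^d$ be the slope of $x\mapsto f_{\Theta(S,v)}(x)$ at $z_j$.

**Lemma 3.6 (Influence without residuals).** Assume (C1) and (C2), and take $N=m-1$ in Lemma 3.5. There are $S\in\mathcal B$ and $v,v'\in\mathcal V$ with $p_j(S,v)\ne p_j(S,v')$ for every $j$.

*Proof.* *Step 1 (choice of inputs).* We require that the projection of $b_{z_1z_2}$ complete $g_1,\dots,g_N$ to a basis of $\mathcal G$. For each $j$, we require the same of some partial derivative of $g_x$ at $z_j$.

Each requirement can be met separately, by (C2) or (C1), because the $g_x$ span $\mathcal G$. Each holds where some analytic determinant on the connected set $\mathcal X^N$ is nonzero. They therefore hold together on a dense set. Choose such inputs near those of $S_0$, and let $\tau\in\mathcal G$ be a unit normal to $g_1,\dots,g_N$. Then

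$$\langle\tau,b_{z_1z_2}\rangle\ne0,\qquad\partial_x\langle\tau,g_x\rangle\big|_{x=z_j}\ne0\ \text{ for all }j.\tag{7}$$

*Step 2 (second order).* Put $\Omega_{jk}=\langle\tau,(\nabla g_k)g_j\rangle$. By (7), $\Omega$ is not symmetric. Take the inner product of (4) with $\tau$ and integrate. Using (5) and $\tau\perp g_k$,

$$\langle\tau,\Theta(S_\epsilon,v)-\bar\theta\rangle=\epsilon^2\langle\Omega,\Gamma\rangle+O(\epsilon^3),\qquad\Gamma=\int_0^\infty\sigma\dot\sigma^\top dt.\tag{8}$$

Let $\Lambda=\int_0^\infty(a-\sigma)(a-\sigma)^\top dt$. Integrating the derivative of the integrand gives

$$VK\Lambda+\Lambda KV=aa^\top.\tag{9}$$

Hence $\Gamma=aa^\top-\Lambda KV=VK\Lambda$ and $\Gamma+\Gamma^\top=aa^\top$.

*Step 3 (dependence on the weights).* Suppose that, for every $a$, the number $\langle\Omega,\Gamma\rangle$ is the same for all $v\in\mathcal V$. It is quadratic in $a$, so it equals $a^\top Qa=2\langle Q,\Gamma\rangle$ for a fixed symmetric $Q$. Thus $\langle\Omega-2Q,VK\Lambda\rangle=0$.

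The eigenvalues of $VK$ are positive, so the left side of (9) is a linear bijection of the symmetric matrices. As $a$ varies, the matrices $\Lambda$ therefore span that space. It follows that $(\Omega-2Q)^\top VK$ is antisymmetric for all $v\in\mathcal V$, and by linearity for every diagonal $V$.

For $V=e_je_j^\top$ this antisymmetric matrix has rank at most one, so it vanishes. Since $Ke_j\neq0$, row $j$ of $\Omega-2Q$ is zero. Then $\Omega=2Q$ is symmetric, a contradiction. So there are $a$ and $v,v'$ for which the coefficients in (8) differ.

*Step 4 (slopes).* By (6) and (8),

$$\Theta(S_\epsilon,v)-\Theta(S_\epsilon,v')=\epsilon^2\delta+O(\epsilon^3),\qquad\langle\tau,\delta\rangle\neq0.$$

Both models fit $D$ and $S_\epsilon$, so $\delta$ is orthogonal to the training and probe gradients. For all $x\in\mathcal X$, therefore,

$$\langle\nabla f(x),\delta\rangle=\langle g_x,\delta\rangle=\langle g_x,\tau\rangle\langle\tau,\delta\rangle .$$

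By (7), the two slopes differ at order $\epsilon^2$ at every $z_j$. Take $S=S_\epsilon$ for a small $\epsilon\ne0$. ∎

**Lemma 3.7 (Covering).** Assume (C1). Every nonzero $\zeta\in\mathcal G$ equals $\sum_{j<m}a_jg_{z_j}$ at some $(a,z)$ where the $g_{z_j}$ are independent and this sum is a submersion into $\mathcal G$.

*Proof.* Let $E$ be the span of the three vectors in (C1), taken at the input $\bar x$. Choose $z_1,\dots,z_{m-3}$ so that the span $U$ of their $g_{z_j}$ is a complement of $E$ in $\mathcal G$ and does not contain $\zeta$. Both requirements hold on open dense sets, as in Step 1 above.

For $t>0$ and $x$ near $\bar x$, the map $(t,x)\mapsto tg_x$ is a submersion onto an open cone in $\mathcal G/U$. Pick $tg_x$ in this cone, not parallel to $\zeta$ modulo $U$, and so large that $tg_x+\zeta$ is also in the cone. Then $\zeta=t'g_{x'}-tg_x$ modulo $U$ for some $(t',x')$, with $g_x$ and $g_{x'}$ independent modulo $U$.

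Take $x$ and $x'$ as the last two inputs. The derivatives in $a_1,\dots,a_{m-3}$ span $U$, and those in $(t,x)$ span the quotient. ∎

**Proof of Theorem 3.4.** Let $S_0$ be any fitted set of $m-1$ probes with independent $g_{z_j}$. Take $\mathcal B$ and $\mathcal V$ small enough for Lemma 3.5 and Definition 3.3. We first prove

$$R(\Theta(S,v);D)=R(\bar\theta;D)\qquad\text{on }\mathcal B\times\mathcal V.\tag{10}$$

Since $\Theta(S_0,v)=\bar\theta$, it suffices to show that the left side is constant. With $v,v'$ from Lemma 3.6, the analytic function

$$\chi(S)=\prod_j\|p_j(S,v)-p_j(S,v')\|^2$$

is not identically zero on $\mathcal B$.

*Step 1 (passing to the limit).* Suppose $R$ satisfies (1). Apply (1) to $D_\kappa$ and let $\kappa\to0$. By Lemma 3.5 and continuity, $\Theta(S,v)$ minimises $R(\cdot\,;D)$ among the parameters near $\bar\theta$ that fit $D$ and $S$. This holds for all weights in $\mathcal V$. The value $\rho(S)=R(\Theta(S,v);D)$ is therefore independent of the weights, and it is continuous in $S$.

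*Step 2 (relabelling cycles).* For small $\xi\in(\mathbb R^d)^N$, move the probe inputs and place their targets on the current fit:

$$T_v^\xi S=\bigl(z_j+\xi_j,\ f_{\Theta(S,v)}(z_j+\xi_j)\bigr)_{j\le N}.$$

The model $\Theta(S,v)$ fits $T_v^\xi S$, so $\rho(T_v^\xi S)\le\rho(S)$ by Step 1. Applying this twice,

$$\rho(T_{v'}^{\xi'}T_v^\xi S)\le\rho(S).\tag{11}$$

Both $T_v^0$ and $T_{v'}^0$ are the identity. The derivative of $T_{v'}^{\xi'}T_v^\xi S$ at $\xi=\xi'=0$ is therefore

$$(\xi,\xi')\mapsto\bigl(\xi_j+\xi_j',\ \langle p_j(S,v),\xi_j\rangle+\langle p_j(S,v'),\xi_j'\rangle\bigr)_{j\le N},$$

which is onto when $\chi(S)\ne0$.

If $\chi(S_1)\neq0$, the map $(S,\xi,\xi')\mapsto(S,T_{v'}^{\xi'}T_v^\xi S)$ is thus a submersion at $(S_1,0,0)$, and its image contains a neighbourhood of $(S_1,S_1)$. By (11), $\rho(S')\le\rho(S)$ for all $S,S'$ near $S_1$. So $\rho$ is locally constant wherever $\chi\ne0$.

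Every segment from $S_1$ to a point of $\mathcal B$ contains only finitely many zeros of $\chi$. Since $\rho$ is continuous, it is constant on $\mathcal B$. This proves (10).

*Step 3 (stationary regularisers).* Now suppose $R$ is stationary. The limit $\kappa\to0$ shows that $\nabla R(\Theta;D)$ is a combination of the training and probe gradients. Let $\lambda_j$ be the probe coefficients, and put $\rho(S,v)=R(\Theta(S,v);D)$. Differentiating $f_\Theta(x_i)=y_i$ and $f_\Theta(z_j)=u_j$ gives

$$d\rho=\sum_j\lambda_j\bigl(du_j-\langle p_j,dz_j\rangle\bigr).$$

There is no term in $dv$, so $\rho$ is independent of the weights. So are its partial derivatives $\lambda_j$ and $-\lambda_jp_j$. Hence all $\lambda_j$ vanish on the dense set where $\chi\ne0$. By continuity $d\rho=0$, and (10) follows again.

*Step 4 (all nearby predictions).* Let $\pi(\theta)=(f_\theta(q_i))_{i\le m}$. By (6), the map

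$$(a,z,\epsilon)\mapsto\bigl[\pi(\Theta(S_\epsilon,\mathbf 1))-\pi(\bar\theta)\bigr]/\epsilon$$

extends analytically to $\epsilon=0$. There it equals $\sum_ja_jg_{z_j}$ followed by the isomorphism $d\pi:\mathcal G\to\mathbb R^m$.

Fix a unit vector $\omega\in\mathbb R^m$. By Lemma 3.7 and the implicit function theorem, the map attains every value in a neighbourhood of $\omega$, for all small $\epsilon$, with $(a,z)$ near a fixed point. The corresponding models are within $O(\epsilon)$ of $\bar\theta$ and satisfy (10). Finitely many such neighbourhoods cover the unit sphere. Taking $\epsilon=\|h\|$ completes the proof. ∎

**Corollary 3.8 (Constancy).** If in addition $m=P-n$, then (2) holds.

*Proof.* Near $\bar\theta$, the set $M$ is a manifold of dimension $P-n$, and $\pi$ is a chart on it. ∎

**Remark 3.9 (Unweighted samples).** Rational weights describe unweighted samples with repetitions. If $D$ is such a sample, the hypothesis on $R$ is needed only for rational $\kappa$ and $v$, since the limiting statements extend to all $v$ by continuity.

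## 4 Implications for complexity measures

The proof uses the hypothesis on $R$ only at the datasets $D_\kappa$ with $\kappa$ small. A complexity measure that distinguishes between nearby interpolants must therefore fail close to the dataset at hand.

**Corollary 4.1 (Sample averages).** Assume (C1), (C2) and $m=P-n$. Let

$$R(\theta;D)=\Psi\Bigl(\theta,\ \sum_iw_i\,\varphi(\theta,x_i,y_i)\Bigr),$$

where $\Psi$ and the vector-valued $\varphi$ are continuous. Either (2) holds, or (1) fails on datasets arbitrarily close to $D$ in total variation.

*Proof.* The probes change the average by $O(\kappa)$, so $R$ is continuous. Apply Corollary 3.8. ∎

For analytic models this covers all norms, the trace and top eigenvalue of the loss Hessian, the Fisher–Rao norm and the mean squared input gradient.

**Corollary 4.2 (Sample maxima).** The same alternative holds for $R(\theta;D)=\max_i\varphi(\theta,x_i,y_i)$ with $\varphi$ continuous, provided $\varphi(\bar\theta,x,f_{\bar\theta}(x))<R(\bar\theta;D)$ for some $x\in\mathcal X$.

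*Proof.* Replace $\mathcal X$ by a small ball about $x$. By analyticity this preserves $\mathcal G$, (C1) and (C2). Nearly fitted probes in the ball do not alter the maximum for $\theta$ near $\bar\theta$, so $R$ is continuous. ∎

Continuity at vanishing weight cannot be replaced by smoothness at positive weights. For analytic models, Lemma A.1 shows that the tautological regulariser $\|\theta-\bar\theta(D)\|^2$ is analytic in the inputs, targets and positive weights of a regular run.

## 5 Application: tanh and ReLU networks

Conditions (C1) and (C2) depend only on $(\bar\theta,X)$ and $\mathcal X$. Both propositions below are proved in Appendix B.

**Proposition 5.1 (Tanh networks).** Consider a fully connected tanh network of any depth, with biases, a linear output, $d\ge3$, and at least two units in the first hidden layer. Let $n\le P-3$ and $\mathcal X=\mathbb R^d$. For almost every $(\bar\theta,X)$, (C1) and (C2) hold and $m=P-n$.

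For a ReLU network, let $\delta_i$ be the gradient of the output at $x_i$ with respect to the first-layer preactivations. Call the data *splittable* if they can be divided into at most $d-3$ groups, with the $\delta_i$ independent within each group. This holds at every regular run with $n\le d-3$. It also holds if $d\ge4$ and all the $\delta_i$ are independent.

**Proposition 5.2 (ReLU networks).** Consider a fully connected ReLU network without biases, with $L\ge2$ weight layers. For almost every $(\bar\theta,X)$ with splittable data, (C1) and (C2) hold on every activation region $\mathcal X$ that has at least two active units in the first layer and one in each later hidden layer.

**Corollary 5.3 (Trained networks).** Fix the sample weights. For almost every $X$, almost every step size and almost every $(\theta_0,y)$, the following hold whenever the run is regular and $R$ is a continuous implicit regulariser of either kind.

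(a) For the tanh networks above, $R(\cdot\,;D)$ is constant on the interpolants near $\bar\theta$. This also holds for gradient flow.

(b) For the ReLU networks above, with splittable data, Theorem 3.4 applies on each such region. In particular, at almost every input of the region, every value near the trained prediction is attained by an interpolant that ties with $\bar\theta$.

*Proof.* For almost every $X$, the exceptional parameters in the propositions form a null set. By Lemma A.2, the trained model avoids it. Apply Corollary 3.8 and Theorem 3.4. ∎

## 6 Limitations

The results concern exact descriptions and give no lower bound on the size of the failure, which may be small in wide networks. Vardi and Shamir also ask about minimisation up to a constant factor, and we leave that question open. We do not exclude regularisers that are valid only on restricted families of datasets, or that arise from weight decay or label noise.

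Regularity excludes limits on a kink, limits exactly at the edge of stability, and limits with dependent gradients. For ReLU networks we obtain indifference one activation region at a time, and a single neuron is not covered. Classification losses, whose solutions escape to infinity, need a different argument.

## Appendix A. Training near an interpolant

**Lemma A.1 (Analytic limits).** Let $s(\theta,\alpha)\in\mathbb R^N$ and $G(\theta,\alpha)\in\mathbb R^{P\times N}$ be analytic near $(\bar\theta,\bar\alpha)$. Suppose that at this point $s=0$ and $H=-(\nabla s)G$ is symmetric positive definite.

For starting points and parameters in a complex neighbourhood, the solution of $\dot\theta=Gs$ satisfies $\|s(t)\|\le e^{-ct}\|s(0)\|$. It converges to a limit that is analytic in the starting point and in $\alpha$. The same holds for the iteration $\theta\leftarrow\theta+\eta Gs$ if $\eta\|H\|<2$.

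*Proof.* On a small complex neighbourhood, $(\nabla s)G$ is close to $-H$. Hence $\|s\|$ contracts at a fixed rate. For the iteration, the Taylor remainder is $O(\|s\|^2)$ and is absorbed. The path has length $O(\|s(0)\|)$, so it stays in the neighbourhood if it starts close enough. Its endpoint is a uniform limit of holomorphic functions. ∎

**Proof of Lemma 3.5.** Put

$$r_i=\sqrt{w_i}\,(y_i-f_\theta(x_i)),\quad s_j=\sqrt{v_j}\,(u_j-f_\theta(z_j)),\quad A=-(\nabla r)^\top,\quad B=-(\nabla s)^\top,\quad G=\Pi B.$$

The flow (4) is $\dot\theta=Gs$. It preserves $r=0$, and $-(\nabla s)G=G^\top G$. Part (i) follows from Lemma A.1, since $[A\ B]$ has full column rank near $\bar\theta$. We prove (ii) for gradient descent.

*Step 1 (fast and slow variables).* Write $B=AE+G$ and $e=r+\kappa Es$. With $\eta'=\eta/(1+\kappa\sum_jv_j)$, one step on $D_\kappa$ is

$$\Delta=\eta'(Ar+\kappa Bs)=\eta'(Ae+\kappa Gs).$$

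Since $A^\top G=0$ and $B^\top G=G^\top G$, Taylor's formula gives the next values

$$e^+=(I-\eta'A^\top A)e+O(\|\Delta\|^2+\kappa\|\Delta\|),\qquad s^+=(I-\eta'\kappa G^\top G)s+O(\|e\|+\|\Delta\|^2).$$

By regularity, $\|I-\eta A^\top A\|<1$ at $\bar\theta$. On a small ball $U$ about $\bar\theta$, for small $\kappa$, and uniformly over small $\mathcal B$ and $\mathcal V$, there are therefore constants $c,C>0$ with

$$\|e^+\|\le(1-c)\|e\|+C\kappa^2\|s\|,\qquad\|s^+\|\le(1-c\kappa)\|s\|+C\|e\|.\tag{12}$$

*Step 2 (convergence).* Let $\Phi=\|s\|+(2C/c)\|e\|$. For small $\kappa$, (12) gives

$$\Phi^+\le\Phi-C\|e\|-\tfrac12c\kappa\|s\|\le(1-\tfrac12c\kappa)\,\Phi .$$

Thus $\|\Delta\|=O(\Phi-\Phi^+)$, and the remaining path length is $O(\Phi)$, uniformly in $\kappa$.

Fix a small $\gamma>0$, and a time at which the run on $D$ is within $\gamma/2$ of $\bar\theta$. For small $\kappa$, the run on $D_\kappa$ is within $\gamma$ at that time. This is because $\nabla\mathcal L$ is continuous at each earlier iterate and the probe gradients are locally bounded.

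If $\gamma$ and $\mathcal B$ are small, then $\Phi$ is small enough to keep the run in $U$ from then on. It converges with $r=s=0$.

*Step 3 (identifying the limit).* Summing the first inequality of (12) from that time gives $\sum_t\|e_t\|=O(\gamma+\kappa)$. The run is therefore an Euler scheme for (4), with step $\eta'\kappa$, initial error at most $\gamma$ and total perturbation $O(\gamma+\kappa)$.

By Gronwall's inequality, its distance from the flow at flow time $T$ is at most $C_T(\gamma+\kappa)$. Both remaining paths have length $O(e^{-c'T})$ for some $c'>0$. Let $\kappa\to0$, then $\gamma\to0$, then $T\to\infty$.

For gradient flow, the same estimates hold with time derivatives in place of differences and without the quadratic remainders. ∎

**Lemma A.2 (Null sets).** Fix $X$, the sample weights and a null set $Z\subset\mathbb R^P$. For gradient flow, and for almost every step size, the pairs $(\theta_0,y)$ whose run is regular and ends in $Z$ form a null set.

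*Proof.* Near any possible endpoint $(\bar\theta,f_{\bar\theta}(X))$, Lemma A.1 gives an analytic limit map $F(\theta,y)$. It satisfies $F(\theta,f_\theta(X))=\theta$, so it is a submersion on a neighbourhood, in which $F^{-1}(Z)$ is null. Countably many such neighbourhoods cover the endpoints. Each run in question therefore enters one of countably many null sets at an integer time.

It remains to show that the unit-time map on pairs $(\theta,y)$ pulls null sets back to null sets. For the flow it is a local diffeomorphism. For descent its Jacobian determinant, wherever the loss is analytic, is $\det(I-\eta\nabla^2\mathcal L)$. At each point this vanishes for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ it is nonzero almost everywhere, which suffices. ∎

## Appendix B. The conditions for networks

Write

$$\nabla f(x)=g_x+\sum_ic_i(x)\nabla f(x_i),\qquad H_x=\nabla^2f(x)-\sum_ic_i(x)\nabla^2f(x_i).$$

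Differentiating the first equation in $\theta$ and applying $\Pi$ gives $\Pi\nabla g_x=\Pi H_x$. Hence

$$\Pi b_{xz}=\Pi(H_zg_x-H_xg_z).\tag{13}$$

**Proof of Proposition 5.1.** *Step 1 (span).* By Fefferman (1994), there is a nonempty open set of parameters within which two tanh networks compute the same function only if they differ by permutations and sign flips of units. His networks apply the activation to the output as well, which does not affect this statement.

The largest dimension $k$ of $\operatorname{span}\{\nabla f_\theta(x):x\in\mathbb R^d\}$ is attained on an open set of full measure. Suppose $k<P$. Take a parameter in both open sets, and fix the outputs at $k$ inputs with independent gradients. This defines a manifold of positive dimension on which every output is constant, contradicting Fefferman's theorem.

So for almost every $\theta$ the gradients span $\mathbb R^P$. For such $\theta$ and almost every $X$, we have $m=P-n$. Since $n\le P-3$, any three or fewer given independent vectors remain independent after applying $\Pi$, again for almost every $X$.

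*Step 2 (C1).* The components of $\nabla f(x)$ in the weights and bias of the first unit are $\delta(x)(x,1)$, where $\delta\not\equiv0$ by Step 1. Wherever $\delta(x)\ne0$, this vector and its first two partial derivatives are independent. Step 1 then gives (C1).

*Step 3 (C2).* For almost every $\theta$, the first two rows of the first layer are independent, and some unit vector $e$ is orthogonal to them and to no other row. Choose $z$ whose first two preactivations are $(1,-1)$, and put $z_T=z+Te$. As $T\to\infty$, these two preactivations stay fixed and all other first-layer units saturate exponentially fast.

Let $\phi$ be the limiting output as a function of the two preactivations, with gradient $\phi'$ and Hessian $\phi''$ at $(1,-1)$. For almost all upper-layer parameters, $\phi'\ne0$ and $\phi''$ is invertible. By analyticity, one example that works for every saturation pattern suffices. Take $\phi(t_1,t_2)=\psi(\tanh t_1+\tanh t_2)$, with $\psi$ an iterate of $\tanh$ or the identity. Since $\psi'(0)=1$ and $\psi''(0)=0$, its gradient is nonzero and its Hessian is $\tanh''(1)\operatorname{diag}(1,-1)$.

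Let $\xi_1,\xi_2$ be the parameter directions that add $e$ to the first and second rows, and let $\Xi=\Pi[\xi_1\ \xi_2]$. By Step 1, $\Xi$ has rank two for almost every $X$. The chain rule gives

$$\nabla f(z_T)=T[\xi_1\ \xi_2]\,\phi'+O(1),\qquad\nabla^2f(z_T)=T^2[\xi_1\ \xi_2]\,\phi''\,[\xi_1\ \xi_2]^\top+O(T).$$

In particular $c_i(z_T)=O(T)$. By (13),

$$g_{z_T}/T\to\Xi\phi',\qquad\Pi b_{xz_T}/T^2\to\Xi\phi''\Xi^\top g_x .$$

These two limits and $g_x$ are independent unless $g_x$ lies in the range of $\Xi$, or $\phi''\Xi^\top g_x$ is parallel to $\phi'$. Each exception confines $g_x$ to a proper subspace of $\mathcal G$, so almost every $x$ avoids both. Hence (C2) holds for large $T$. ∎

**Proof of Proposition 5.2.** On an activation region $g_x$ is linear in $x$. Condition (C2) forces $m\ge3$, and so implies (C1).

Freeze the activation patterns of the region and of each training input. There are finitely many choices, and for each the outputs extend to polynomials in the parameters and inputs. With $x=e_2+e_3$ and $z=e_1$, consider

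$$\det\bigl[\langle g_{e_k},g_z\rangle,\ \langle g_{e_k},g_x\rangle,\ \langle g_{e_k},b_{xz}\rangle\bigr]_{k=1,2,3}.\tag{14}$$

If (14) is nonzero, then (C2) holds, because the determinant is polynomial in $(x,z)$ and the region is open. Since (14) is rational in $(\theta,X)$, it suffices to find one point where it is defined and nonzero. That point need not realise the frozen patterns.

*Step 1 (removing the training set).* Let the first layer be supported on its first three columns. Give all training points of a group the same input, chosen from $e_4,\dots,e_d$, with different inputs for different groups. The training gradients are then $\delta_ix_i^\top$ in the first layer and zero elsewhere.

The $\delta_i$ depend only on the patterns and the upper layers, so by splittability these gradients are independent for generic upper layers. They are also orthogonal to $\nabla f(e_k)$ for $k\le3$. By (13), the determinant (14) thus equals the corresponding polynomial for the active linear network with no training set. We need only show that this polynomial is nonzero.

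*Step 2 (an example).* Number the active units first, and let $E_{kl}$ denote matrix units. Take the first layer to be $E_{11}+E_{22}$ and every later layer to be $E_{11}$. Layer by layer,

$$\nabla f(e_1)=(E_{11},\dots,E_{11}),\qquad\nabla f(e_2)=(E_{12},E_{12},0,\dots),\qquad\nabla f(e_3)=(E_{13},0,\dots).$$

The first two columns of (14) are $(L,0,0)$ and $(0,2,1)$.

For $k=2,3$ we have $\nabla^2f(z)[\nabla f(x),\nabla f(e_k)]=0$, because every term applies $E_{12}$ or $E_{13}$ to $e_1$. Summing over pairs of distinct layers, $\nabla^2f(x)[\nabla f(z),\nabla f(e_k)]$ equals $(L-1)+(L-2)$ for $k=2$ and $L-1$ for $k=3$.

The third column therefore ends in $-(2L-3)$ and $-(L-1)$. The determinant is

$$L\bigl[-2(L-1)+(2L-3)\bigr]=-L\neq0.\qquad∎$$
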